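# THE ROUND COMPLEXITY OF PARALLEL DECOMPOSITION FOR CONVEX RESOURCE SHARING WITH POLYNOMIAL COSTS

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $k$ commodities chooses a nonnegative load vector from its own compact convex set. Each resource charges a polynomial in its total load, with nonnegative coefficients and degree at most $p$, where $p\ge2$. A method is given in which all commodities solve separable subproblems simultaneously. Its relative error after $R$ rounds is $O_p(k/R^2+k^{p-1}/R^p)$, whatever the number of resources, the sets and the coefficients.

For $k\ge 2$ this worst-case rate is shown to be optimal, up to a logarithmic factor in $R$. The lower bound covers all randomized methods in which each processor knows only its own set and broadcasts polynomially many bits per round, even with unlimited local computation. The sets used in this bound are not ordinary flow polytopes. For ordinary networks, about $k^{1-1/p}$ rounds are shown to be necessary for any fixed approximation ratio, among methods that see the network only through piecewise-linear subproblems of polynomial number and size and return convex combinations of their solutions.

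## 1. Introduction

We study problems in which $k$ commodities compete for $m$ resources:

$$\begin{aligned}&\min\ f(\mathbf x):=\sum_{e=1}^m g_e(v_e(\mathbf x)),\qquad v_e(\mathbf x):=\sum_{j=1}^k x_e^j\\ &s.t.\ \ \mathbf x=(\mathbf x^1,\dots,\mathbf x^k)\in F:=F_1\times\dots\times F_k .\end{aligned}\tag{P}$$

Each $F_j\subseteq\mathbf R^m_+$ is nonempty, compact and convex. Each $g_e$ is twice continuously differentiable on $[0,\infty)$ and, for a fixed real $p\ge2$,

$$g_e,\ g_e',\ g_e''\ge0,\qquad g_e''(v)\le g_e''(sv)\le s^{p-2}g_e''(v)\quad(v\ge 0,\ s\ge1).\tag{A}$$

Polynomials of degree at most $p$ with nonnegative coefficients satisfy (A). We write $\mathbf x^*$ for an optimal solution and $f^*$ for its value. The *relative error* of $\mathbf x$ is $f(\mathbf x)/f^*-1$.

The main example is traffic equilibrium, where $F_j$ is the set of flows of commodity $j$. In [Feijoo and Meyer, 84] the function $f$ is replaced at each iteration by a separable piecewise-linear function. The problem then splits into $k$ single-commodity problems, which are solved at the same time on $k$ processors. That paper proves convergence and reports experiments with $p=2,3,5$. It leaves open how many such rounds are needed, and whether some other way of coordinating the processors would need far fewer.

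Our method has the same parallel form. The functions $\phi_{t,e}$ and the steps $\theta_t$, with $\theta_1=1$, are specified in section 2.

**Algorithm 1.1:**

**Step 0:** *Put $\mathbf x_0=\mathbf z_0=\mathbf 0$ and $t\leftarrow1$.*

**Step 1:** *Using the total loads of $\mathbf x_{t-1}$ and $\mathbf z_{t-1}$, update the convex functions $\phi_{t,e}$.*

**Step 2:** *Simultaneously for all $j$, find $\mathbf z_t^j$ minimizing $\sum_e\phi_{t,e}(z_e)$ over $F_j$.*

**Step 3:** *Put $\mathbf x_t:=(1-\theta_t)\mathbf x_{t-1}+\theta_t\mathbf z_t$, increase $t$ by one, and return to Step 1.*

We compare it with the following much larger class.

**Definition 1.2.** *In an $(R,B)$-method the costs are public, and only processor $j$ knows $F_j$. In each of $R$ rounds all processors simultaneously broadcast $B$ bits each. Finally, processor $j$ outputs $\mathbf x^j\in F_j$. Its messages and output are arbitrary functions of $F_j$, all earlier messages, and shared random bits.*

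Every processor can simulate a master that sees the messages, so a master adds no power. Define

$$\delta(R):=\frac{k}{R^2}+\frac{k^{p-1}}{R^p}.$$

We prove that under (A) algorithm 1.1 has relative error $O_p(\delta(R))$ after $R$ rounds (theorem 3.2). Piecewise-linear subproblems and messages of $m$ numbers suffice, given a bound on the range of the data (theorem 3.3). Conversely, for $k\ge2$ and $g_e(v)=v^p$, every $(R,B)$-method has expected relative error at least $\frac12\delta(O(R\log kRB))$ on some instance with $m$ polynomial in $k$, $R$ and $\log B$ (theorem 4.2). With messages of polynomial length, the worst-case number of rounds for relative error $\epsilon\le1$ is therefore

$$R^*:=\sqrt{k/\epsilon}+k^{1-1/p}\epsilon^{-1/p},$$

up to a factor $O_p(\log(k/\epsilon))$. The hard sets $F_j$ come from paths whose arcs each use many resources. For ordinary networks we prove the bound $k^{1-1/p}$, up to a logarithm, at fixed accuracy and in a narrower model (theorem 4.5).

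The closest earlier work is [Grigoriadis and Khachiyan, 96]. It determines, up to logarithms, the number of rounds that price-directive methods need to minimize the largest load to a fixed accuracy. Other lower bounds concern linear optimization oracles [Klein and Young, 15], matrix-vector products [Diakonikolas and Kornowski, 26], or multi-round distributed methods that obey a span condition [Arjevani and Shamir, 15]. Theorem 4.2 makes no such restriction. Its instance combines pointer chasing [Nisan and Wigderson, 93] with an idea from auctions, that a participant cannot tell its own items from those wanted by many others ([Dobzinski et al., 14], [Alon et al., 15]).

For $p=2$ our upper bound is the known rate of accelerated gradient methods ([Nesterov, 05], [Fercoq and Richtárik, 15]). For $p>2$ the standard bounds involve curvature and distances, which $f^*$ does not control. Acceleration was combined with piecewise-linear subproblems for packing problems in [Bienstock and Iyengar, 06], with a count that grows with the number of variables. The fast flow algorithm of [Chen et al., 25] updates the commodities one after another. Our proof uses Nesterov's estimate sequences, with a term of higher degree as in [Nesterov, 08] and growing diagonal weights as in [Duchi et al., 11]. The additional step is to control those weights through the nonnegativity of the loads.

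Section 2 constructs the separable approximations, and section 3 proves the rate. Section 4 contains the lower bounds. Section 5 draws the consequences for parallel speed-up.

## 2. Accumulated separable approximations

Put $h_e:=g_e''$ and

$$D_e(b,a):=g_e(b)-g_e(a)-g_e'(a)(b-a),\qquad \hat g_e(v):=D_e(v,0).$$

We omit $e$ when only one resource is involved. Let

$$A_t:=t^{p+1},\qquad a_t:=A_t-A_{t-1},\qquad\theta_t:=a_t/A_t,\qquad K:=(15p)^{2p}.$$

The steps $\theta_t$ decrease, and $1/t\le\theta_t\le 2p/t$. Starting from $G_{0,e}=W_{0,e}=0$, Step 1 computes

$$\begin{aligned}
u_{t,e}&:=(1-\theta_t)v_e(\mathbf x_{t-1})+\theta_tv_e(\mathbf z_{t-1}),\\
G_{t,e}&:=G_{t-1,e}+a_tg_e'(u_{t,e}),\\
W_{t,e}&:=\max\{W_{t-1,e},\ t^{p-1}h_e(v_e(\mathbf x_{t-1}))\},\\
\omega_{t,e}(\xi)&:=K\Big[kW_{t,e}\,\xi^2+\frac{A_t}{k}\,\hat g_e\Big(\frac{k\xi}{t}\Big)\Big],\\
\phi_{t,e}(\xi)&:=G_{t,e}\,\xi+\omega_{t,e}(\xi).
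\end{aligned}$$

The linear term accumulates marginal costs, and the quadratic term records the curvature met so far. The term in $\hat g_e$ guards against all $k$ commodities moving onto one resource in the same round. Every commodity receives the same functions.

We begin with the consequences of (A) that will be used.

**Lemma 2.1.** *For $a,b,s,v\ge0$:*

(1) *$\hat g$ is convex, nondecreasing and superadditive, and $\hat g(sv)\le\max\{s^2,s^p\}\hat g(v)$;*

(2) $v^2h(v)\le p^2\hat g(v)\le p^2g(v)$;

(3) $\hat g(|b-a|)\le D(b,a)\le\frac12(b-a)^2h(\max\{a,b\})$;

(4) *$h(\alpha a+\beta b)\le(\alpha+\beta)^{p-2}(h(a)+h(b))$ for $\alpha,\beta\ge1$.*

**Proof:** We have $\hat g(v)=v^2\int_0^1(1-\tau)h(\tau v)\,d\tau$. This gives (1), with superadditivity following from convexity and $\hat g(0)=0$. It also gives (2), because $h(\tau v)\ge\tau^{p-2}h(v)$.

The upper bound in (3) is Taylor's theorem. For the lower bound put $d=|b-a|$. If $b\ge a$, then $D(b,a)=\int_0^d(d-\tau)h(a+\tau)\,d\tau\ge\hat g(d)$. If $b<a$, then since $h$ is nondecreasing,

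$$D(b,a)=\int_0^d\tau h(b+\tau)\,d\tau\ge\int_0^d\tau h(\tau)\,d\tau\ge\int_0^d(d-\tau)h(\tau)\,d\tau=\hat g(d).$$

For (4), use $\alpha a+\beta b\le(\alpha+\beta)\max\{a,b\}$. ∎

Define

$$L_t(\mathbf z):=\sum_e\big[g_e(u_{t,e})+g_e'(u_{t,e})(v_e(\mathbf z)-u_{t,e})\big],\qquad \Omega_t(\mathbf z):=\sum_{e,j}\omega_{t,e}(|z_e^j|),$$

and $\Psi_t:=\sum_{s\le t}a_sL_s+\Omega_t$. Then $L_t\le f$ on $F$, and $\Omega_t$ is convex and even. On $F$, the function $\Psi_t$ differs by a constant from the sum of the $k$ objectives in Step 2. To allow piecewise-linear subproblems later, we admit errors in that step.

**Definition 2.2.** *Step 2 is performed with tolerance $\eta\ge0$ if $\mathbf z_t\in F$ and $\Psi_t(\mathbf z_t)\le\min_F\Psi_t+a_t\eta$ in every round.*

This is assumed from now on.

**Lemma 2.3.** *For every $\mathbf z\in F$,*

$$\Psi_t(\mathbf z)\ge\Psi_t(\mathbf z_t)+2^{1-p}\Omega_t(\mathbf z-\mathbf z_t)-2a_t\eta .$$

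**Proof:** Let $\bar{\mathbf z}$ minimize $\Psi_t$ over $F$. First-order optimality and lemma 2.1(3) give $\Psi_t(\mathbf y)\ge\Psi_t(\bar{\mathbf z})+\Omega_t(\mathbf y-\bar{\mathbf z})$ for all $\mathbf y\in F$. Add the cases $\mathbf y=\mathbf z$ and $\mathbf y=\mathbf z_t$. Since $\Omega_t$ is convex and even,

$$\Psi_t(\mathbf z)+\Psi_t(\mathbf z_t)\ge2\Psi_t(\bar{\mathbf z})+2\Omega_t\big(\tfrac12(\mathbf z-\mathbf z_t)\big).$$

Now apply lemma 2.1(1) and definition 2.2. ∎

The next lemma shows that the separable terms pay for the whole interaction among the commodities.

**Lemma 2.4.** *For $t\ge2$,*

$$A_t\big(f(\mathbf x_t)-L_t(\mathbf x_t)\big)\le2^{1-p}\Omega_{t-1}(\mathbf z_t-\mathbf z_{t-1})+\Omega_t(\mathbf z_t)-\Omega_{t-1}(\mathbf z_t).$$

**Proof:** We compare the contributions of one resource to the two sides. Put $d:=|v(\mathbf z_t)-v(\mathbf z_{t-1})|$ and

$$\Xi:=W_{t-1}d^2+t^{p-1}h(d/t)\,d^2+(W_t-W_{t-1})\,v(\mathbf z_t)^2 .$$

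By Jensen's inequality over the $k$ commodities and lemma 2.1(2), the contribution to $\Omega_{t-1}(\mathbf z_t-\mathbf z_{t-1})$ is at least

$$K\Big[W_{t-1}d^2+A_{t-1}\hat g\Big(\frac d{t-1}\Big)\Big]\ge K\big[W_{t-1}d^2+p^{-2}2^{1-p}t^{p-1}h(d/t)\,d^2\big].$$

By lemma 2.1(1), $A_t\hat g(k\xi/t)$ is nondecreasing in $t$. Hence the contribution to $\Omega_t(\mathbf z_t)-\Omega_{t-1}(\mathbf z_t)$ is at least $K(W_t-W_{t-1})v(\mathbf z_t)^2$. The right side thus receives at least $K4^{-p}p^{-2}\,\Xi$.

On the left, $|v(\mathbf x_t)-u_t|=\theta_td$. Also $\theta_tv(\mathbf z_{t-1})\le\theta_{t-1}v(\mathbf z_{t-1})\le v(\mathbf x_{t-1})$, so $u_t\le2v(\mathbf x_{t-1})$. By lemma 2.1(3) and (4), the contribution is at most

$$\tfrac12A_t\theta_t^2d^2\,h\big(2v(\mathbf x_{t-1})+2pd/t\big)\le(3p)^p\,t^{p-1}d^2\big[h(v(\mathbf x_{t-1}))+h(d/t)\big].\tag{1}$$

If $d\le v(\mathbf z_t)$, then $t^{p-1}h(v(\mathbf x_{t-1}))d^2\le W_td^2\le\Xi$.

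If $d>v(\mathbf z_t)$, then $v(\mathbf z_{t-1})\le2d$, and so

$$v(\mathbf x_{t-1})\le v(\mathbf x_{t-2})+2\theta_{t-1}d\le v(\mathbf x_{t-2})+8pd/t .$$

Since $W_{t-1}\ge(t-1)^{p-1}h(v(\mathbf x_{t-2}))$, lemma 2.1(4) gives $t^{p-1}h(v(\mathbf x_{t-1}))d^2\le2^{p-1}(9p)^{p-2}\,\Xi$.

In both cases (1) is at most $(3p)^p2^p(9p)^{p-2}\,\Xi$. This is at most $K4^{-p}p^{-2}\,\Xi$, because $K\ge(216p^2)^p$. ∎

## 3. Rate of convergence and piecewise-linear subproblems

The preceding lemmas reduce the analysis to a bound on $\Omega_t(\mathbf x^*)$.

**Lemma 3.1.** *For $t\ge1$ we have $f(\mathbf x_t)\le f^*+2\eta+\Omega_t(\mathbf x^*)/A_t$.*

**Proof:** We show by induction that

$$A_tf(\mathbf x_t)\le\Psi_t(\mathbf z_t)+2\eta A_{t-1}.\tag{2}$$

For $t=1$ we have $u_{1,e}=0$ and $\mathbf x_1=\mathbf z_1$. By Jensen's inequality, $f(\mathbf z_1)-L_1(\mathbf z_1)=\sum_e\hat g_e(v_e(\mathbf z_1))\le\Omega_1(\mathbf z_1)$, which is (2).

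For $t\ge2$ write $\Psi_t=\Psi_{t-1}+a_tL_t+\Omega_t-\Omega_{t-1}$. Lemmas 2.3 and 2.4 give

$$\Psi_t(\mathbf z_t)\ge\Psi_{t-1}(\mathbf z_{t-1})-2a_{t-1}\eta+a_tL_t(\mathbf z_t)+A_t\big(f(\mathbf x_t)-L_t(\mathbf x_t)\big).$$

By induction and $f\ge L_t$, we have $\Psi_{t-1}(\mathbf z_{t-1})\ge A_{t-1}L_t(\mathbf x_{t-1})-2\eta A_{t-2}$. Since $A_{t-1}L_t(\mathbf x_{t-1})+a_tL_t(\mathbf z_t)=A_tL_t(\mathbf x_t)$, inequality (2) follows.

Finally, $\Psi_t(\mathbf z_t)\le\Psi_t(\mathbf x^*)+a_t\eta\le A_tf^*+\Omega_t(\mathbf x^*)+a_t\eta$. ∎

Each $W_{t,e}$ is a maximum over the past, and different resources may attain it in different rounds. The proof below uses the fact that an average of nonnegative loads cannot fall quickly. A few iterates therefore control all of these maxima at once.

**Theorem 3.2.** *Assume (A), and let Step 2 have tolerance $\eta$. There is a constant $c_p$, depending only on $p$, such that for every $R\ge1$ the point $\mathbf x_R$ is feasible and*

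$$f(\mathbf x_R)\le\big(1+c_p\,\delta(R)\big)(f^*+2\eta).$$

**Proof:** Feasibility follows from $\theta_1=1$ and convexity. We may assume $\eta>0$, since the case $\eta=0$ follows in the limit. Put $\Lambda:=f^*+2\eta$, $r_t:=\max\{1,f(\mathbf x_t)/\Lambda\}$ and $v_e^*:=v_e(\mathbf x^*)$. By lemma 2.1(1),

$$\Omega_t(\mathbf x^*)\le Kk\sum_eW_{t,e}(v_e^*)^2+KA_t\,\delta(t)f^*.\tag{3}$$

Let $t_i:=\lfloor t/2^i\rfloor$. Sums over $i$ run over those $i\ge0$ with $t_i\ge1$. Since $A_s\mathbf x_s=A_{s-1}\mathbf x_{s-1}+a_s\mathbf z_s$, the quantity $A_sv_e(\mathbf x_s)$ is nondecreasing in $s$. If $t_{i+1}<s\le t_i$, then either $s=1$ or $s-1\ge t_i/3$. In both cases $v_e(\mathbf x_{s-1})\le3^{p+1}v_e(\mathbf x_{t_i})$. Hence

$$W_{t,e}\le3^{p^2}\sum_it_i^{\,p-1}h_e(v_e(\mathbf x_{t_i})).\tag{4}$$

For $\beta\ge1$ and $u,v\ge0$, the cases $u\ge\beta v$ and $u<\beta v$ show that

$$v^2h(u)\le\beta^{-2}u^2h(u)+\beta^{p-2}v^2h(v).$$

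Taking $\beta=r_s^{1/p}$ and using lemma 2.1(2), we obtain

$$\sum_e(v_e^*)^2h_e(v_e(\mathbf x_s))\le2p^2\Lambda\,r_s^{1-2/p}.\tag{5}$$

With $K':=2p^23^{p^2}K$, lemma 3.1 and (3)–(5) yield

$$r_t\le1+K\delta(t)+K'\frac k{t^2}\sum_i\Big(\frac{t_i}t\Big)^{p-1}r_{t_i}^{1-2/p}.\tag{6}$$

Let $\Gamma:=\max_{t\le R}r_t/(1+\delta(t))$. For $t\le R$ we have $r_{t_i}\le\Gamma(t/t_i)^p(1+\delta(t))$ and $\sum_it_i/t\le2$. The sum in (6) is therefore at most $2\Gamma^{1-2/p}(1+\delta(t))^{1-2/p}$.

Since $p/2\le p-1$, we have $k/t^2\le\min\{\delta(t),\delta(t)^{2/p}\}$. It follows that $(k/t^2)(1+\delta(t))^{1-2/p}\le2\delta(t)$, and so

$$r_t\le1+\big(K+4K'\Gamma^{1-2/p}\big)\delta(t)\qquad(t\le R).\tag{7}$$

This implies $\Gamma\le K+4K'\Gamma^{1-2/p}$, which bounds $\Gamma$ in terms of $p$ alone. Inequality (7) with $t=R$ is then the assertion. ∎

We now replace each $\phi_{t,e}$ by its piecewise-linear interpolant. When $F_j$ is a flow polytope, Step 2 becomes a linear network problem. The range of the data affects the mesh but not the number of rounds.

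**Theorem 3.3.** *Assume (A) and $F_j\subseteq[0,1]^m$. Suppose a number $\varrho\ge1$ is known with $\max_eg_e(1)\le\varrho f^*$, and let $N:=\lceil10Kp^2mk^p\varrho R^3\rceil$. Then a deterministic $(R,B)$-method with $B=m\lceil\log_2(N+1)\rceil$ has relative error $O_p(\delta(R))$. In each round each processor solves one separable convex piecewise-linear problem of mesh $1/N$. Its output is a convex combination of these solutions.*

**Proof:** Processor $j$ minimizes the sum of the interpolants over $F_j$, obtaining $\tilde{\mathbf z}_t^j$. It rounds every coordinate up to a multiple of $1/N$ and broadcasts the result as $\mathbf z_t^j$. This vector lies in $F_j^+:=(F_j+\mathbf R^m_+)\cap[0,1]^m$. All $g_e$ and $\phi_{t,e}$ are nondecreasing, so passing from $F_j$ to $F_j^+$ changes no optimal value.

All loads are at most $k$. Moreover $g'(0)\le g(1)$ and $\hat g'(k)\le kh(k)\le p^2k^{p-1}g(1)$. Thus the slope of $\phi_{t,e}$ on $[0,1]$ is at most $S_t:=5Kp^2k^{p-1}t^{p+1}\varrho f^*$. Interpolation and rounding together lose at most $2kmS_t/N\le a_tf^*/R^2$, because $a_t\ge t^p$.

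Theorem 3.2 therefore applies to the sets $F_j^+$ with $\eta=f^*/R^2$, and gives relative error at most $(3c_p+2)\delta(R)$. Processor $j$ outputs $\sum_{t\le R}a_t\tilde{\mathbf z}_t^j/A_R\in F_j$, which is coordinatewise at most $\mathbf x_R^j$. ∎

## 4. Lower bounds for parallel decomposition

In the following instance each commodity makes a long sequence of binary choices. While it stays on a hidden route, one alternative uses resources set aside for it, and the other uses resources offered to all commodities. A processor cannot tell these apart on its own. The processors can compare their next few choices in one round, but there are too many possible later choices to compare.

Fix $k\ge2$ and $R,B\ge1$, and put

$$\ell:=\lceil\log_2(64k^2(R+1)^3B)\rceil,\qquad T:=(R+1)\ell+1,\qquad n:=\lceil128T^2\ln(kT2^\ell)\rceil .$$

The resources form $T$ disjoint *levels* $E_1,\dots,E_T$ of size $kn$. Thus $m=knT=O(kR^3\ell^4)$.

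Processor $j$ holds a *table* $X^j$, which lists an $n$-element set $X^j_{t,b}\subseteq E_t$ for every $t\le T$ and $b\in\{0,1\}^\ell$. For $\alpha\in\{0,1\}^T$ let $\alpha[t]:=(\alpha_{t-\ell+1},\dots,\alpha_t)$, where $\alpha_i=0$ for $i\le0$. Let $\chi^j(\alpha)$ be the incidence vector of $\bigcup_tX^j_{t,\alpha[t]}$, and define

$$F_j:=\operatorname{conv}\{\chi^j(\alpha)\mid\alpha\in\{0,1\}^T\}.$$

This is the set of loads of unit flows in a layered network with at most $T2^\ell$ arcs, each of which uses $n$ resources.

The tables are random. For every level $t$, draw independently and uniformly

- bits $\pi_t^1,\dots,\pi_t^k$;
- an ordered partition $P_t^1,\dots,P_t^k$ of $E_t$ into sets of size $n$;
- a set $C_t\subseteq E_t$ of size $n$.

Call these data $Z_t$. In level $t$ of table $j$, place $P_t^j$ at position $\pi^j[t]$. Place $C_t$ at the position that differs from $\pi^j[t]$ only in its last bit. We call these two positions *planted*. Fill all other positions with independent uniform $n$-subsets of $E_t$.

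**Lemma 4.1.** *Suppose that after $R$ rounds of $B$-bit messages each processor $j$ computes a bit from its table, the messages and the shared random bits. For each $j$, this bit differs from $\pi_T^j$ with probability at least $3/8$.*

**Proof:** This is proved in the Appendix.

**Theorem 4.2.** *Let all $g_e$ equal one differentiable convex function $g$. Every instance above has $f^*=mg(1)$ and $\min_F\max_ev_e=1$. The output $\mathbf x$ of any $(R,B)$-method on the random instance satisfies*

$$\mathbf Ef(\mathbf x)-f^*\ge\frac mk\,D\Big(1+\frac k{8T},\,1\Big),\qquad \mathbf E\max_ev_e(\mathbf x)\ge1+\frac k{8T}.$$

*For $g(v)=v^p$ with $p\ge2$, the expected relative error is at least*

$$\max\Big\{\frac k{(8T)^2},\ \frac{k^{p-1}}{(8T)^p}\Big\}\ge\tfrac12\,\delta(8T).$$

**Proof:** Every feasible point has total load $m$, and the point $(\chi^j(\pi^j))_j$ puts load 1 on every resource. This gives both optimal values. It also shows that $f(\mathbf x)-f^*=\sum_eD(v_e(\mathbf x),1)$.

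Let $\zeta$ be the maximum of $0$ and all the numbers $1/k-|X^j_{t,b}\cap C_t|/n$. The planted copies of $C_t$ do not affect $\zeta$. Given the bits $\pi^j_t$, every other entry is uniform and independent of $C_t$. For such an entry, the number $Y$ in question satisfies $\mathbf Ee^{\beta Y}\le e^{\beta^2/(8n)}$ for all $\beta$, by the bound for sampling without replacement in [Hoeffding, 63]. Hence $e^{\beta\mathbf E\zeta}\le kT2^\ell e^{\beta^2/(8n)}$ for $\beta>0$. The best choice of $\beta$ gives

$$\mathbf E\zeta\le\sqrt{\ln(kT2^\ell)/(2n)}\le\frac1{16T}.$$

Let processor $j$ express its output as a convex combination of the vectors $\chi^j(\alpha)$ and draw a string $\alpha^j$ with these weights. Lemma 4.1, applied to the bit $\alpha^j_T$, shows that $\alpha^j\ne\pi^j$ with probability at least $3/8$.

At every level, the set selected by $\alpha^j$ covers a fraction at least $1/k-\zeta$ of $C_t$. At the first level where $\alpha^j$ and $\pi^j$ differ, the selected set is $C_t$ itself, and the fraction is $1\ge1/k+1/2$. Let $\bar v$ be the average load of $\mathbf x$ on $C:=\bigcup_tC_t$. Then

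$$\mathbf E\bar v\ge1-k\,\mathbf E\zeta+\frac1{2T}\sum_j\Pr(\alpha^j\ne\pi^j)\ge1+\frac k{8T}.$$

This proves the bound on the largest load. The function $D(\cdot,1)$ is nonnegative, convex, and nondecreasing on $[1,\infty)$. Since $|C|=m/k$, Jensen's inequality gives the bound on $f$.

For the last assertion, $(1+s)^p-1-ps\ge\max\{s^2,s^p\}$ for $s\ge0$, as one sees by comparing second derivatives. ∎

**Corollary 4.3.** *Fix $p\ge2$ and $c>0$. Let $k\ge2$ and $0<\epsilon\le1$, and consider instances with $g_e(v)=v^p$, $F_j\subseteq[0,1]^m$ and $f^*\ge1$.*

(1) *Relative error $\epsilon$ is attainable in $O_p(R^*)$ rounds with messages of $O_p(m\log(km/\epsilon))$ bits.*

(2) *If expected relative error $\epsilon$ is attainable for every $m$ in $R\ge1$ rounds with messages of $(km/\epsilon)^c$ bits, then $R=\Omega_c(R^*/\log(k/\epsilon))$.*

**Proof:** Part (1) is theorem 3.3 with $\varrho=1$. For (2) we may assume $R\le R^*\le2k/\epsilon$. Use the construction with $B=\lceil(k/\epsilon)^{c'}\rceil$. Since $m$ grows only polylogarithmically with $B$, a large enough $c'=c'(c)$ ensures $B\ge(km/\epsilon)^c$. Theorem 4.2 then gives $16T\ge R^*$, while $T=O_c(R\log(k/\epsilon))$. ∎

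Theorem 4.2 also shows that minimizing the largest load within a factor $1+\epsilon$ takes $k/\epsilon$ rounds for general sets $F_j$, up to a logarithm. For flows, this is the order of the decomposable scheme described in [Chen et al., 25, section 1.2.1], which builds on [Sherman, 17].

We turn to ordinary networks, in which every resource is a single arc. A processor whose network has $O(m)$ arcs could broadcast all of it at once, so a lower bound must restrict how the network is used.

**Definition 4.4.** *A subproblem method with parameters $(R,Q,N)$ knows $k$, $m$ and the costs, but not the sets $F_j\subseteq[0,1]^m$. In each of $R$ rounds it submits at most $Q$ problems of the form $\min\{\sum_e\phi_e(z_e)\mid\mathbf z\in F_j\}$. The $\phi_e$ are convex and piecewise-linear, with breakpoints at multiples of $1/N$. It receives an optimal solution of each problem and has no control over ties. Its output for each $j$ is a convex combination of the solutions received for $j$. It may be randomized.*

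This covers the Frank–Wolfe and Dantzig–Wolfe methods started from subproblem solutions, and the method of theorem 3.3.

**Theorem 4.5.** *Let $\ell:=\lceil\log_{4/3}(2NQR)\rceil$ and $T:=R\ell$. For every subproblem method with parameters $(R,Q,N)$ there are a $k$-commodity network problem and a rule for ties such that, with probability at least $1/2$,*

$$f(\mathbf x)\ge\frac{k^{p-1}}{T^p}\,f^*.$$

*The resources are $m=(k+1)T$ arcs of cost $v^p$, and all other arcs are free.*

**Proof:** Commodity $j$ sends one unit from a node $(j,1)$ to a common sink, also denoted $(j,T+1)$. Level $t$ has $k+1$ resources. These are a *through arc* from $(j,t)$ to $(j,t+1)$ for each $j$, and one *exit arc* from a node $q_t$ to the sink. Free arcs lead from each $(j,t)$ to $q_t$, and every resource has a free reverse arc. Each commodity may put at most one unit on any arc. Number the resources in uniformly random order. Using only through arcs shows that $f^*\le kT$.

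By flow decomposition, $F_j$ consists of the vectors in $[0,1]^m$ that dominate the load of a *path flow*, meaning a convex combination of simple paths from $(j,1)$ to the sink. In units of $1/N$, a path flow is given by numbers $N=\xi_1\ge\dots\ge\xi_{T+1}\ge0$. At level $t$ the through arc carries $\xi_{t+1}$ and the exit arc carries $\xi_t-\xi_{t+1}$.

A subproblem is answered as follows. Let $\mu_e$ be the least minimizer of $\phi_e$ on $[0,1]$. Minimize the nondecreasing convex costs $\phi_e(\max\{z_e,\mu_e\})$ over path flows. By network integrality there is an optimum with integral $\xi$, and we take the lexicographically least one. Return $(\max\{z_e,\mu_e\})_e$, which is optimal over $F_j$.

Let $\sigma_t^{\rm ex}(i)$ and $\sigma_t^{\rm th}(i)$ be the slopes of the modified costs on the $i$-th segment, for the exit arc and for the through arc of commodity $j$ at level $t$. If $\xi_{t+1}\ge1$, then diverting one unit to the exit at level $t$ gives a lexicographically smaller flow. That flow must be strictly more expensive, so

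$$\sigma_t^{\rm ex}(\xi_t-\xi_{t+1}+1)>\sigma_t^{\rm th}(\xi_{t+1}).\tag{8}$$

Suppose the subproblem depends only on the method's random bits and the numbering of levels $1,\dots,s$. Put $\bar\xi_{s+1}:=N$. For $t>s$ let $i:=\lfloor\bar\xi_t/2\rfloor+1$, and define

$$\bar\xi_{t+1}:=\begin{cases}i-1&\text{if }\sigma_t^{\rm ex}(i)\le\sigma_t^{\rm th}(i),\\ \bar\xi_t&\text{otherwise.}\end{cases}$$

Then $\xi_t\le\bar\xi_t$ by induction. Indeed, in the first case $\xi_{t+1}\ge i$ would give $\xi_t-\xi_{t+1}+1\le i$, contradicting (8) and convexity.

Given the numbering of the earlier levels, the numbers of these two arcs at level $t$ are exchangeable. The first case therefore has conditional probability at least $1/2$, and $\mathbf E\bar\xi_{t+1}\le\frac34\mathbf E\bar\xi_t$. Thus

$$\Pr(\xi_{s+\ell+1}>0)\le N(3/4)^\ell\le\frac1{2QR}.\tag{9}$$

Now run the method against a modified solver that imposes $\xi_{r\ell+1}=0$ in round $r$. In this run the subproblems of round $r$ depend only on the random bits and the first $(r-1)\ell$ levels. By (9), with probability at least $1/2$ every answer agrees with that of the true solver, so the two runs coincide.

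In that event the output puts total load at least $k$ on the $T$ exit arcs, and $f(\mathbf x)\ge T(k/T)^p$. Some fixed numbering makes this happen with probability at least $1/2$. ∎

For $Q$ and $N$ polynomial in $k$, any fixed approximation ratio thus requires $\Omega(k^{1-1/p}/\log k)$ rounds of a subproblem method on ordinary networks. Theorem 3.3 matches this up to the logarithm.

## 5. Computational consequences

To measure the gain from $k$ processors, we compare with a single processor that treats one commodity at a time. The argument is a standard one for block methods (see [Lacoste-Julien et al., 13]).

**Lemma 5.1.** *Assume (A) and $0<\epsilon\le1$. Expected relative error $\epsilon$ can be reached by solving $O_p(k\epsilon^{-1}\log(2k/\epsilon))$ separable single-commodity problems in succession.*

**Proof:** Start from $\mathbf x_1$, which takes $k$ subproblems and has $f(\mathbf x_1)=O_p(k^{p-1})f^*$. Repeatedly choose $j$ uniformly and minimize $f$ over $\mathbf x^j$. This is at least as good as moving $\mathbf x^j$ a fraction $\gamma\in(0,1]$ toward $\mathbf x^{*j}$.

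Write $\Delta=f(\mathbf x)-f^*$ and $w_e=v_e(\mathbf x)+v_e(\mathbf x^*)$. By convexity and lemma 2.1, $k$ times the expected change in $f$ is at most

$$-\gamma\Delta+\tfrac12\gamma^2\sum_ew_e^2h_e(w_e)\le-\gamma\Delta+\gamma^2p^22^pf(\mathbf x).$$

For $\gamma=\epsilon/(4p^22^p)$ this is at most $-\frac\gamma2(\Delta-\epsilon f^*/2)$. After $s$ steps, therefore, $\mathbf E\Delta\le\epsilon f^*/2+(1-\gamma/2k)^sf(\mathbf x_1)$. ∎

A single processor must treat each commodity at least once. At fixed accuracy it therefore needs $k$ subproblem solutions, up to a logarithm, whereas $k$ processors need about $k^{1-1/p}$ rounds. Table 5.1 gives the resulting orders for the three degrees used in [Feijoo and Meyer, 84].

| Arc cost | One processor | $k$ processors | Speed-up |
|---|---|---|---|
| Quadratic | $k$ | $k^{1/2}$ | $k^{1/2}$ |
| Cubic | $k$ | $k^{2/3}$ | $k^{1/3}$ |
| Quintic | $k$ | $k^{4/5}$ | $k^{1/5}$ |

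*Table 5.1: Worst-case numbers of consecutive subproblem solutions at fixed accuracy, up to logarithms*

These counts ignore the cost of an individual subproblem. The constant $K$ was chosen to shorten the proofs and is far too large for practical use, and no experiments were made. The hard instances have long paths. For linear multi-commodity flow problems with short paths, faster distributed methods are known [Awerbuch et al., 12]. We do not know whether the logarithm in corollary 4.3 can be removed, or whether the dependence on small $\epsilon$ is optimal for subproblem methods on ordinary networks.

## Appendix

Here we prove lemma 4.1, with $\ell$ and $T$ as defined at the start of section 4. Entropy $H$ and mutual information $I$ are measured in nats. Besides the chain rule and data processing, we use two known inequalities.

The first is Pinsker's inequality [Cover and Thomas, 06]: total variation distance is at most the square root of half the relative entropy.

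The second is Shearer's inequality [Chung et al., 86]: if a random index set $J$, independent of $Y=(Y_i)$, contains each index with probability $\nu$, then $\mathbf E_JH(Y_J)\ge\nu H(Y)$. Equality holds when the $Y_i$ are independent. In that case, for any function $M$ of $Y$, applying the inequality conditionally on $M$ gives

$$\mathbf E_J\,I(M;Y_J)\le\nu\,I(M;Y)\le\nu H(M).\tag{10}$$

Write $Z=(Z_1,\dots,Z_T)$, and let subscripts such as $\le s$ refer to levels. The construction has two properties.

(a) Given $Z$, the $k$ tables are independent.

(b) For each $j$ and $s$, the three objects $(Z_{\le s},X^j_{\le s})$, $X^j_{>s}$ and $\pi^j_{>s}$ are mutually independent. The entries of $X^j_{>s}$ are independent and uniform.

Property (b) holds because $P_t^j$ and $C_t$ are independent uniform $n$-sets, just like the other entries.

Treat the final bits as the messages of round $R+1$. Fix the shared random bits, so that the method is deterministic. For a history $\Pi$ of the first $r-1$ rounds, let $\mathcal A_j(\Pi)$ be the set of tables for which processor $j$ would send its messages in $\Pi$, given the others' messages. Define two distributions for its next message:

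- $\kappa_r^j$ is obtained by drawing $X^j$ conditionally on $Z$ and on $X^j\in\mathcal A_j(\Pi)$;
- $\tilde\kappa_r^j$ is obtained by drawing $X^j$ conditionally on $Z_{\le r\ell}$ and on $X^j\in\mathcal A_j(\Pi)$.

If a conditioning event has probability zero, a fixed message is used.

Consider processes that first draw $Z$ and then, round by round, draw the $k$ messages independently from these distributions. In the *true process* all processors use $\kappa$. A history occurs exactly when $X^j\in\mathcal A_j(\Pi)$ for every $j$. By (a), this process therefore reproduces the joint distribution of $Z$ and the actual messages.

In the *ideal process* all processors use $\tilde\kappa$. Its messages are independent of $Z_T$, since $T>(R+1)\ell$. Each final bit is then wrong with probability $1/2$. It suffices to couple the two processes so that they differ with probability at most $1/8$.

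To do so, let *hybrid $j$* be the process in which processor $j$ uses $\kappa$ and all others use $\tilde\kappa$. We first show that in hybrid $j$, for every $r\le R+1$,

$$\mathbf E\,\|\kappa_r^j-\tilde\kappa_r^j\|_{TV}\le\frac1{8k(R+1)}.\tag{11}$$

Put $s:=r\ell$. Hybrid $j$ can be realized by drawing $X:=X^j$ together with $Z$ and letting processor $j$ follow the method. The other messages are generated from an independent random source $U$. Indeed, in this realization the probability of $(X,Z,\Pi)$ is

$$\Pr(X,Z)\cdot\mathbf 1[X\in\mathcal A_j(\Pi)]\cdot(\text{a function of }\Pi\text{ and }Z_{\le s-\ell}).$$

So the message $M_r$ of processor $j$ has law $\kappa_r^j$ given $(\Pi,Z)$. By the same formula, it has law $\tilde\kappa_r^j$ given $(\Pi,Z_{\le s})$. The expected relative entropy between these laws is therefore

$$\mathcal I:=I(M_r;Z_{>s}\mid\Pi,Z_{\le s}).$$

Let $M$ consist of the first $r$ messages of processor $j$, and put

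$$V:=(U,Z_{\le s},X_{\le s}),\qquad V_0:=(U,Z_{\le s-\ell},X_{\le s}).$$

The history $\Pi$ is a function of $(M,V)$, and $V$ is independent of $Z_{>s}$. Hence

$$\mathcal I\le I(M,V;Z_{>s})=I(M;Z_{>s}\mid V).$$

Moreover $M$ is a function of $(V_0,X_{>s})$, because the other processors used only $Z_{\le s-\ell}$ before round $r$.

Let $J$ be the set of planted positions of table $j$ at levels above $s$. Given $V$, the law of $X_{>s}$ depends on $Z_{>s}$ only through $\pi^j_{>s}$ and the entries $X_J$. By (b), $\pi^j_{>s}$ is independent of $(V,M)$. Consequently

$$I(M;Z_{>s}\mid V)=I(M;\pi^j_{>s},X_J\mid V)=I(M;X_J\mid V,\pi^j).$$

For each fixed value of $(V,\pi^j)$, the entries of $X_{>s}$ are independent and uniform, and $M$ is a function of them determined by $V_0$. The corresponding mutual information thus depends only on $V_0$ and $J$.

By (b) at level $s-\ell$, the bits $\pi^j_{>s-\ell}$ are uniform given $V_0$. So, given $V_0$, each position at a level above $s$ belongs to $J$ with probability $2^{1-\ell}$. Applying (10) for each value of $V_0$ gives

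$$\mathcal I\le2^{1-\ell}(R+1)B .$$

By the inequalities of Pinsker and Jensen, the left side of (11) is at most $\sqrt{2^{-\ell}(R+1)B}$. The choice of $\ell$ now proves (11).

It remains to construct the coupling. Given $Z$, draw a pair of messages independently for every processor, round and possible history. Let the pair have marginals $\kappa_r^j$ and $\tilde\kappa_r^j$, and let its members disagree with probability $\|\kappa_r^j-\tilde\kappa_r^j\|_{TV}$. Run the true process, the ideal process and all the hybrids on these pairs.

Suppose the true and ideal processes first differ in round $r$, in the message of processor $j$. All pairs met before that round agreed, so hybrid $j$ reaches the same history and meets the same disagreeing pair. By (11), this has probability at most $1/(8k(R+1))$. Summing over $j$ and $r$ gives $1/8$. Averaging over the shared random bits completes the proof. ∎
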